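# Optimal Approximation Ratios for Skewed Submodular Graph Bisection Problems, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MAX $(a,b,c,d)$-BISECTION, the vertices of a directed graph are split into halves $S$ and $T$. An edge earns $a$, $b$, $c$ or $d$ according to whether it lies in $S$, leaves $S$, enters $S$, or lies in $T$. Halperin and Zwick introduced this family and studied the payoffs 0 and 1. We ask how the best approximation ratio depends on arbitrary nonnegative payoffs. Whenever $a+d\ne b+c$, we obtain a ratio arbitrarily close to an explicit function $\alpha(\eta)$ of the *curvature* $\eta=|b+c-a-d|/\max\{a+d,b+c\}$. Now suppose that $0<a+d<b+c$, and assume the Unique Games Conjecture and NP $\not\subseteq$ BPP. We show that $\alpha(\eta)$ is optimal *if and only if* the *skew* $|a-d|/(b+c-a-d)$ is at least an explicit critical value $\tau(\eta)<\frac12$. Under the same complexity assumptions, and for all undirected payoffs with $d\le a$ and $a+d<2b$, we also find the optimal ratio when $S$ must contain a sufficiently small fixed fraction of the vertices. The results rest on an inequality for Gaussian threshold rounding, which we prove by hand. One case of it is Austrin's simplicity conjecture, whose published proof is computer assisted.

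## 1 Introduction

Halperin and Zwick [HZ01], building on Goemans and Williamson [GW95] and on Frieze and Jerrum [FJ97], place the maximum bisection problems of graphs in one family, MAX $(a,b,c,d)$-BISECTION. Payoffs in $\{0,1\}$ give six nontrivial problems, among them MAX $\frac n2$-BISECTION and MAX $\frac n2$-VERTEX-COVER. They obtain approximation algorithms for all six, and note in passing that their methods also apply to real payoffs.

Better ratios were later obtained from the Lasserre hierarchy by Raghavendra and Tan [RT12]. Austrin, Benabbas and Georgiou [ABG16] reach 0.8776 for MAX $\frac n2$-BISECTION, and 0.9401 for MAX 2-SAT with a bisection constraint, which includes MAX $\frac n2$-VERTEX-COVER. Wu, Du and Xu [WDX15] apply the hierarchy to all six problems and find that their ratios coincide in pairs. Austrin and Stanković [AS19] give hardness results for the unbalanced cut and vertex cover problems. Their constants, about 0.858 and 0.929, agree numerically with the ratios of the algorithm of [RT12], but they do not prove equality.

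These works treat a few isolated points of a continuous family. We ask what the approximation threshold looks like *as a function of the payoffs*. On a large region we determine it exactly, under the Unique Games Conjecture. The region contains all monotone submodular payoffs. In it, the threshold depends on the four payoffs only through the single number $(a+d)/(b+c)$. Among the submodular payoffs with $a+d>0$, we also find exactly where this formula stops being valid.

The rounding procedure that we use is not new. It is the MAX 2-SAT rounding of Lewin, Livnat and Zwick [LLZ02], in the form given by Austrin [Aus07] and applied to bisections in [ABG16]. The difficulty lies in identifying its worst case. For MAX 2-SAT this was Austrin's *simplicity conjecture*, which Brakensiek, Huang and Zwick [BHZ24] proved using interval arithmetic, for one value of the rounding parameter. We need a whole interval of values, and we give an analytic proof that covers all of them. The same argument shows that the constants of [RT12] and [AS19] are equal, and extends this equality to all undirected submodular payoffs.

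A problem is *UG-hard* if it is NP-hard assuming the Unique Games Conjecture [Kho02]. A proof of the conjecture appears in a recent preprint [Ope26]. Given that result, our hardness statements are NP-hardness statements.

## 2 Bisection Problems with Arbitrary Payoffs

Consider a loopless directed graph on $n$ vertices with edge set $E$ and nonnegative edge weights $w$. A partition $(S,T)$ divides the edges into the class $A$ inside $S$, the class $B$ from $S$ to $T$, the class $C$ from $T$ to $S$, and the class $D$ inside $T$. For fixed $a,b,c,d\ge0$, the value of the partition is
$$a\,w(A)+b\,w(B)+c\,w(C)+d\,w(D).$$
MAX $(a,b,c,d)$-BISECTION asks for the largest value subject to $|S|=\frac n2$. In the problem of *density* $q$, the constraint is $|S|=\lfloor qn\rfloor$.

Let $\kappa=b+c-a-d$. If $\kappa=0$, the value is linear in $S$ and the problem is solved by sorting, so we assume that $\kappa\neq0$. We call the payoffs *submodular* if $\kappa>0$, and *supermodular* if $\kappa<0$. Their *curvature* and *skew* are
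$$\eta=\frac{|\kappa|}{\max\{a+d,\,b+c\}}\in(0,1],\qquad
\sigma=\begin{cases}|a-d|/|\kappa|&\text{if }\kappa>0,\\ |b-c|/|\kappa|&\text{if }\kappa<0.\end{cases}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $g(r)=\Phi^{-1}(\frac{1+r}2)$. For $0\le\lambda,x\le1$, let $X_1,X_2$ be jointly normal, standard, with correlation $\rho_x=-\frac{1-x}{1+x}$, and define
$$\Gamma_\lambda(x)=\Pr[X_1>g(\lambda x),\ X_2>g(\lambda x)],\qquad G(\lambda)=\max_{0\le x\le1}\Gamma_\lambda(x).$$
We define $\alpha=\alpha(\eta)$ and $\tau(\eta)$ by
$$\alpha+2\eta\,G(\alpha)=1,\qquad
\tau(\eta)=\min\Big\{2\Phi\Big(\frac{g(\alpha x)}{\sqrt x}\Big)-1\ \Big|\ \Gamma_\alpha(x)=G(\alpha)\Big\}.\tag{1}$$
In Sect. 5 we show that both are well defined, and that $0<\tau(\eta)<\frac12$. Our results for bisections are as follows, where $\epsilon>0$ is arbitrary.

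- Every problem in the family has a randomized $(\alpha(\eta)-\epsilon)$-approximation algorithm (Theorem 2).
- If the payoffs are submodular and $\sigma\ge\tau(\eta)$, a ratio of $\alpha(\eta)+\epsilon$ is UG-hard (Theorem 3).
- If $\eta<1$ and $\sigma<\tau(\eta)$, a ratio strictly larger than $\alpha(\eta)$ can be achieved (Theorem 4).

Submodular payoffs that are monotone, i.e., $d\le b,c\le a$, have $\sigma\ge1$. The first two results therefore match for all of them. Table 1 gives some examples. Unbalanced problems are treated in Sect. 8.

| $(a,b,c,d)$ | $\eta$ | $\sigma$ | our ratio | UG-hard above |
|---|---|---|---|---|
| $(3,2,2,0)$ | $1/4$ | $3$ | $\alpha(\frac14)\approx0.971$ | $\alpha(\frac14)$ |
| $(1,1,1,0)$ | $1/2$ | $1$ | $\alpha(\frac12)\approx0.940$ | $\alpha(\frac12)$ |
| $(1,2,0,0)$ | $1/2$ | $1$ | $\alpha(\frac12)\approx0.940$ | $\alpha(\frac12)$ |
| $(2,3,3,0)$ | $2/3$ | $1/2$ | $\alpha(\frac23)\approx0.919$ | $\alpha(\frac23)$ |
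| $(1,2,2,1)$ | $1/2$ | $0$ | more than $\alpha(\frac12)$ | $\approx0.944$ |

**Table 1.** Some submodular bisection problems. The second row is MAX $\frac n2$-VERTEX-COVER, whose algorithm is that of [ABG16]. The decimals are numerical estimates and are not used in the proofs.

## 3 Techniques Used in Our Proofs

### 3.1 Damping the biases by the performance ratio

The relaxation gives each vertex a bias $x_i\in[-1,1]$, and the rounding procedure turns this bias into $\lambda x_i$. When $\lambda$ equals the desired performance ratio, the linear part of the objective function drops out of the analysis. Austrin [Aus07] found this choice for MAX 2-SAT. Here it is the reason why only the curvature matters.

### 3.2 Sliding two biases apart

Our main new idea is to move the biases $x,y$ of an edge along the flow $\dot x=1-x^2$, $\dot y=-(1-y^2)$. For negatively correlated vertices, this flow preserves the triangle inequalities. At a maximum of the rounding error $F$ with $x\ne y$, we thus have $F=F+\dot F/(x-y)$. In the expression on the right, all terms that come from the relaxation reduce to constants. What remains is an integral, which turns out to be too small for the point to be a maximum.

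### 3.3 Planting a set together with its flip

Austrin's hard MAX 2-SAT instances mix positive and negative clauses in unequal proportions. A graph has no negated variables, but the bisection constraint can play their part. We take two copies of a graph from [AS19], give them unequal edge weights, and plant a set in one copy and its complement in the other. The required weights are nonnegative exactly when $\sigma\ge\tau(\eta)$.

## 4 A Generic Approximation Algorithm

Write $\xi_i=1$ if $i\in S$, and $\xi_i=-1$ otherwise. If $\xi_i$, $\xi_j$ and $\xi_i\xi_j$ have expectations $x$, $y$ and $z$, the expected payoff of the edge $(i,j)$ is
$$P(x,y,z)=\tfrac14\big[(a+b+c+d)+(a-d)(x+y)+(b-c)(x-y)-\kappa z\big].$$
A *configuration* is a triple $(x,y,\rho)\in[-1,1]^3$ for which
$$z=z(x,y,\rho)=xy+\rho\sqrt{(1-x^2)(1-y^2)}$$
satisfies the triangle inequalities $-1+|x+y|\le z\le1-|x-y|$. The configurations form a compact set, on which $P(x,y,z)\ge0$. If $x=\tanh u_1$ and $y=\tanh u_2$, these two inequalities become
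$$-e^{-|u_1+u_2|}\le\rho\le e^{-|u_1-u_2|}.\tag{2}$$
Following [Aus07], we call the configurations $(x,x,\rho_{|x|})$ *simple*. They have $z=2|x|-1$.

Let $X_1,X_2$ be jointly normal, standard, with correlation $\rho$. Let $\xi_i=1$ if $X_i\le g(r_i)$, and $\xi_i=-1$ otherwise, so that $\mathbb E[\xi_i]=r_i$. Define
$$R(r_1,r_2,\rho)=\mathbb E[\xi_1\xi_2],\qquad R_\lambda=R(\lambda x,\lambda y,\rho).$$
The function $R$ is continuous on $[-1,1]^3$. By Gebelein's inequality [Geb41], the correlation between a function of $X_1$ and a function of $X_2$ is at most $|\rho|$ in absolute value. Thus,
$$|R(r_1,r_2,\rho)-r_1r_2|\le|\rho|\sqrt{(1-r_1^2)(1-r_2^2)}.\tag{3}$$

The algorithm is given in Fig. 1. As usual, real constants are replaced by close rationals, and we ignore the arbitrarily small error made in solving the relaxation.

> **Input:** A weighted directed graph and the required size $k$ of $S$.
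>
> 1. **(Initialization)** Choose $0\le\lambda\le1$ and a tolerance $\delta>0$. Let $L=\lceil\delta^{-8}\rceil$.
> 2. **(Relaxation)** Solve the degree $2L+4$ Lasserre relaxation, with the constraint $\sum_i\xi_i=2k-n$.
> 3. **(Conditioning)** Find the set $J$ of fewer than $L$ vertices that minimizes the expectation of $n^{-2}\sum_{i,j}\mathrm{Cov}(\xi_i,\xi_j\mid\xi_J)^2$. Sample $\xi_J$ and condition on it. Let $x_i$ be the resulting mean of $\xi_i$.
> 4. **(Vectors)** Give the vertices with $1-x_i^2\ge\delta^2$ unit vectors $v_i$ whose inner products are their correlation coefficients. Give each other vertex a unit vector orthogonal to all the rest.
> 5. **(Rounding)** Choose a standard normal vector $Z$ and let $S=\{i\mid v_i\cdot Z\le g(\lambda x_i)\}$.
> 6. **(Mending)** Make $|S|=k$ by moving a uniformly random set of the appropriate size out of the side that is too large.

**Fig. 1.** The generic algorithm.

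The next lemma is due in essence to [RT12], [BRS11] and [ABG16]. We include a proof because we need it for arbitrary payoffs.

**Lemma 1.** *Fix a density $0<q<1$. Suppose that $k=\frac n2$ or $\lambda=1$, and that every configuration satisfies*
$$P(\lambda x,\lambda y,R_\lambda)\ge\beta\,P(x,y,z).\tag{4}$$
*Then, for every $\epsilon>0$, there is a randomized polynomial time algorithm with expected performance ratio at least $\beta-\epsilon$.*

*Proof.* Small instances can be solved exactly, so assume that $n\ge\delta^{-2}$. Conditioning on $\xi_j$ lowers the expected variance of $\xi_i$ by at least $\mathrm{Cov}(\xi_i,\xi_j)^2$, and the average variance lies in $[0,1]$. By considering $L$ successive conditionings on random vertices, we see that the minimum in step 3 is at most $1/L$. Conditioning preserves the expected value of the relaxation, the triangle inequalities, and the equation $\sum_ix_i=2k-n$.

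Each triple $(x_i,x_j,v_i\cdot v_j)$ is a configuration. Its $z$ differs by at most $\delta$ from the mean of $\xi_i\xi_j$ in the conditioned solution. By (4), the expected value after step 5 is at least $\beta\cdot\mathrm{OPT}-O(\delta)\,w(E)$.

Given $\xi_J$, we have $\mathbb E|S|=k$, as $\lambda(2k-n)=2k-n$. By (3) and the Cauchy–Schwarz inequality,
$$\frac4{n^2}\,\mathbb E(|S|-k)^2\le\frac1{n^2}\,\mathbb E\sum_{i,j}|v_i\cdot v_j|\le\frac1n+\frac1{\delta^2\sqrt L}\le2\delta^2.$$
Step 6 therefore moves any given vertex with probability $O(\delta)$, and loses $O(\delta)\,w(E)$ in expectation. Finally, a random set of size $k$ shows that $\mathrm{OPT}=\Omega(w(E))$. The implied constants depend only on $q$ and the payoffs. $\square$

## 5 The Functions $R$, $\alpha(\eta)$ and $\tau(\eta)$

Let $s_i=g(r_i)$, and let $\varphi_\rho$ be the joint density of $X_1,X_2$. The standard formulas for the derivatives of the bivariate normal distribution (see [BHZ24, Lemma 2.8]) give
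$$\frac{\partial R}{\partial\rho}=4\varphi_\rho(s_1,s_2),\qquad
\frac{\partial R}{\partial r_1}=2\Phi\Big(\frac{s_2-\rho s_1}{\sqrt{1-\rho^2}}\Big)-1.\tag{5}$$
We also have $g'(r)=1/(2\varphi(g(r)))=\sqrt{\pi/2}\;e^{g(r)^2/2}$.

Suppose that $\rho\le0$, and put $\nu=\sqrt{\frac{1+\rho}{1-\rho}}$, $m=\frac{s_1+s_2}2$ and $\ell=\frac{s_1-s_2}2$. Integrate the first formula in (5) from $\rho$ to 0, writing the correlation as $-\frac{1-v^2}{1+v^2}$. This gives
$$R=r_1r_2-\frac4\pi\int_\nu^1\frac{N(v)}{1+v^2}\,dv,\qquad
N(v)=\exp\Big(-\frac{m^2(1+v^{-2})}2-\frac{\ell^2(1+v^2)}2\Big).\tag{6}$$
As $R(r,-r,-1)=-1$, we recover the classical identity
$$1-r^2=\frac4\pi\int_0^1\frac{e^{-s^2(1+v^2)/2}}{1+v^2}\,dv,\qquad s=g(r).\tag{7}$$
In particular, $e^{-s^2}\le1-r^2$.

For $-1<\rho\le0$, let $\psi_\rho(r)=R(r,r,\rho)$. This is an even function. By (5), and as $\varphi_\rho(s,s)=\varphi(s)\varphi(s/\nu)/\sqrt{1-\rho^2}$,
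$$\psi_\rho'(r)=2\big(2\Phi(s/\nu)-1\big),\qquad
\psi_\rho''(r)=\frac{2(1-\rho)\,\varphi_\rho(s,s)}{\varphi(s)^2}>0.\tag{8}$$
For $\rho=\rho_x$ we have $\nu=\sqrt x$. Let $s=g(\lambda x)$. The event $\{X_1>s,\ X_2>s\}$ is impossible at correlation $-1$, so the same substitution gives
$$\Gamma_\lambda(x)=\frac{1-2\lambda x+\psi_{\rho_x}(\lambda x)}4=\frac1\pi\int_0^{\sqrt x}\frac{e^{-s^2(1+v^{-2})/2}}{1+v^2}\,dv.\tag{9}$$

**Lemma 2.** *For $0<\eta\le1$, the equation in (1) has a unique solution, and $0.82<\alpha<1$. All maximizers of $\Gamma_\alpha$ lie in $(0,1)$, and $0<\tau(\eta)<\frac12$.*

*Proof.* We first note that
$$\varphi(h)<2h\bar\Phi(h)\qquad\text{for }h\ge\tfrac23.\tag{10}$$
Indeed, $h\bar\Phi(h)/\varphi(h)=\int_0^\infty e^{-u-u^2/(2h^2)}du$ is increasing, while $\bar\Phi(\frac23)>\frac14$ and $\varphi(\frac23)<\frac13$.

For $\lambda,x>0$, put $s=g(\lambda x)$ and $h=s/\sqrt x$. By (8) and (9), $\partial\Gamma_\lambda(x)/\partial\lambda=-x\bar\Phi(h)>-\frac12$. Hence $\lambda+2\eta G(\lambda)$ is continuous and strictly increasing. It exceeds 1 at $\lambda=1$.

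As $s\ge\sqrt{\pi/2}\,\lambda x$, we have $\sqrt x\le\sqrt{2/\pi}\,h/\lambda$. Thus, by (9),
$$\Gamma_\lambda(x)\le\frac1\pi\int_0^{\sqrt x}e^{-s^2/(2v^2)}dv=\sqrt{\frac{2x}\pi}\,\big(\varphi(h)-h\bar\Phi(h)\big)\le\frac2{\pi\lambda}\big(h\varphi(h)-h^2\bar\Phi(h)\big).$$
The last bracket has derivative $\varphi(h)-2h\bar\Phi(h)$. At its maximum we have $h<\frac23$, by (10), and its value there is $h\varphi(h)/2<\frac19$. So $G(\lambda)\le\frac2{9\pi\lambda}$, which gives $0.82+2G(0.82)<1$. This proves the claims about $\alpha$.

Both $\Gamma_\alpha(0)=0$ and $\Gamma_\alpha(1)=(1-\alpha)^2/4$ are smaller than $G(\alpha)=(1-\alpha)/(2\eta)$. The maximizers therefore form a compact subset of $(0,1)$, so $\tau(\eta)$ is well defined and positive. At a maximizer, the derivative of (9) with respect to $x$ vanishes:
$$\frac{\varphi(s)\varphi(h)}{\sqrt x\,(1+x)}=\alpha\,\bar\Phi(h).$$
As $\alpha x=2\Phi(s)-1\ge2s\varphi(s)$, we get $\varphi(h)\ge2h\bar\Phi(h)$. By (10), $h<\frac23$, and so $2\Phi(h)-1<\frac12$. $\square$

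## 6 The Performance Ratio of the Generic Algorithm

Call a configuration *proper* if $|x|,|y|<1$ and $-1<\rho<0$. We first dispose of all other configurations.

**Lemma 3.** *If $0\le\lambda\le1$ and the configuration is not proper, then $R_\lambda-\lambda z\le1-\lambda$.*

*Proof.* If $|x|=1$ or $|y|=1$, then $z=xy=1-|x-y|$, whereas $R_\lambda\le1-\lambda|x-y|$ always holds. So assume that $|x|,|y|<1$. If $\rho=-1$, then (2) forces $y=-x$, and $R_\lambda=z=-1$.

If $\rho\ge0$, then (3) gives $R_\lambda-\lambda z\le z(\lambda x,\lambda y,\rho)-\lambda z(x,y,\rho)$. The right side is affine in $\rho$, so it is enough to bound it at $\rho=0$ and at $\bar\rho=e^{-|u_1-u_2|}$. At $\rho=0$ it equals $-\lambda(1-\lambda)xy\le1-\lambda$. At $\bar\rho$ we have $z(x,y,\bar\rho)=1-|x-y|$. Since
$$|\operatorname{artanh}\lambda x-\operatorname{artanh}\lambda y|\le|u_1-u_2|,$$
the triple $(\lambda x,\lambda y,\bar\rho)$ is also a configuration. Hence $z(\lambda x,\lambda y,\bar\rho)\le1-\lambda|x-y|$, and the bound follows. $\square$

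Now let $(x,y,\rho)$ be proper, with $x\ne y$, and consider the curve
$$t\mapsto(\tanh(u_1+t),\ \tanh(u_2-t),\ \rho).$$
By (2), all its points are configurations. Let a dot denote the derivative along it at $t=0$, so that $\dot x=1-x^2$ and $\dot y=-(1-y^2)$. Define
$$\mathcal Lf=f+\frac{\dot f}{x-y}.$$
Direct calculation gives $\mathcal L(x+y)=0$, $\mathcal L(xy)=-1$ and $\mathcal L\sqrt{(1-x^2)(1-y^2)}=0$. Thus $\mathcal Lz=-1$. In Appendix A we prove that, for $0<\lambda\le1$,
$$\mathcal LR_\lambda\le-\lambda^2+\omega(\lambda),\qquad\text{where}\quad\omega(\lambda)=\frac4\pi\Big(\max\Big\{0,\frac{\pi\lambda^2}4-\frac12\Big\}\Big)^2.\tag{11}$$

**Lemma 4.** *Let $0<\lambda\le1$, $\mu>0$ and $\zeta\in\mathbb R$. Suppose that $F=R_\lambda-\mu z-\zeta(x+y)$ attains its maximum at a proper configuration that is not simple. At this configuration:*

*(i) If $x\ne y$, then $F\le\mu-\lambda^2+\omega(\lambda)$.*

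*(ii) If $x=y$ and $s=g(\lambda x)$, then $4\varphi_\rho(s,s)=\mu(1-x^2)$ and $\lambda^2\big(1-(1-\frac2\pi)x^2\big)\le\frac2\pi$.*

*Proof.* In case (i) we have $\dot F=0$. Thus $F=\mathcal LF=\mathcal LR_\lambda+\mu$, and (11) applies.

In case (ii) we have $\rho_{|x|}<\rho<0$. So $(x,\rho)$ is an unconstrained local maximum of
$$\psi_\rho(\lambda x)-\mu\big(x^2+\rho(1-x^2)\big)-2\zeta x.$$
The derivative in $\rho$ vanishes, which by (5) is the first claim. The second derivative in $x$ is not positive, so $\lambda^2\psi_\rho''(\lambda x)\le2\mu(1-\rho)$. Using (8), the first claim and (7), we get
$$\lambda^2(1-x^2)\le4\varphi(s)^2=\tfrac2\pi e^{-s^2}\le\tfrac2\pi(1-\lambda^2x^2),$$
which is the second claim. $\square$

We can now identify the worst configurations.

**Theorem 1.** *Let $0.82\le\lambda\le1$. If the maximum of $R_\lambda-\lambda z$ exceeds $1-\lambda$, then it is attained only at simple configurations. Consequently, every configuration satisfies*
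$$|R_\lambda-\lambda z|\le\max\{1-\lambda,\ 4G(\lambda)-(1-\lambda)\}.$$

*Proof.* Let $M>1-\lambda$ be the maximum. The configuration $(0,0,-1/\sqrt2)$ has $R_\lambda=-\frac12$, so $M\ge\frac\lambda{\sqrt2}-\frac12$. These two lower bounds meet at $\lambda_0=3-3/\sqrt2=0.8786\ldots$, and hence $M>0.12$. By Lemma 3, every maximizer is proper. Suppose that one of them is not simple.

If $x\ne y$, then Lemma 4(i) gives $M\le\lambda-\lambda^2+\omega(\lambda)$. Note that
$$\omega(\lambda_0)<0.0145<0.0147<(1-\lambda_0)^2.\tag{12}$$
For $\lambda\le\lambda_0$ we thus have $\omega(\lambda)<(1-\lambda)^2$, and so $M<1-\lambda$, a contradiction. For $\lambda\ge\lambda_0$, consider
$$\Big(\frac\lambda{\sqrt2}-\frac12\Big)-\big(\lambda-\lambda^2+\omega(\lambda)\big).$$
It is positive at $\lambda_0$, by (12). It is also increasing, as $2\lambda-1+1/\sqrt2>1.4$ and $\omega'(\lambda)\le\pi-2$. So $M<\frac\lambda{\sqrt2}-\frac12$, again a contradiction.

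If $x=y$, then Lemma 4(ii) implies that $|x|>\frac13$, because $0.82^2\big(1-\frac19(1-\frac2\pi)\big)>0.64>\frac2\pi$. Hence $\theta=-\rho<\frac12$. For $\rho\le u\le0$,
$$\varphi_u(s,s)=\frac{e^{-s^2/(1+u)}}{2\pi\sqrt{1-u^2}}\ge\sqrt{1-\theta^2}\,\varphi_\rho(s,s)\ge(1-\theta^2)\,\frac{\lambda(1-x^2)}4.$$
Therefore,
$$M=-\lambda(1-\lambda)x^2+\lambda\theta(1-x^2)-4\int_\rho^0\varphi_u(s,s)\,du\le(1-x^2)\theta^3<\tfrac19,$$
which contradicts $M>0.12$.

By (9), the value of $R_\lambda-\lambda z$ at a simple configuration is $4\Gamma_\lambda(|x|)-(1-\lambda)$. This proves the upper bound. The lower bound follows, as the map $(x,y,\rho)\mapsto(x,-y,-\rho)$ preserves configurations and negates both $R_\lambda$ and $z$. $\square$

Scaling the payoffs changes no ratio, so in the proofs below we assume that $|\kappa|=4$. The constant term of $P$ is then $K=\frac2\eta-1\ge1$, and (1) reads
$$4G(\alpha)-(1-\alpha)=K(1-\alpha).\tag{13}$$

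**Theorem 2.** *For all $a,b,c,d\ge0$ with $a+d\ne b+c$, and every $\epsilon>0$, MAX $(a,b,c,d)$-BISECTION has a randomized $(\alpha(\eta)-\epsilon)$-approximation algorithm.*

*Proof.* Take $\lambda=\alpha$. By Lemma 2, Theorem 1 and (13),
$$P(\alpha x,\alpha y,R_\alpha)-\alpha P(x,y,z)=K(1-\alpha)-\tfrac\kappa4(R_\alpha-\alpha z)\ge0.\tag{14}$$
Now apply Lemma 1. $\square$

For the payoffs $(1,1,1,0)$, inequality (14) is the simplicity conjecture in the form of [BHZ24, Theorem 3.2], and $\alpha(\frac12)$ is the MAX 2-SAT constant $0.9401\ldots$

## 7 When the Ratio Is Optimal

Assume that the payoffs are submodular. Exchanging $S$ and $T$ if necessary, we may assume that $a\ge d$. Then
$$P(x,y,z)=K+\sigma(x+y)+\tfrac{b-c}4(x-y)-z.$$

We use the following theorem of Austrin and Stanković [AS19, Theorem 3.1], which extends [AKS11]. It concerns undirected multigraphs of total edge weight 1, in which each vertex has weight equal to half of its weighted degree. Let $(x,x,\rho)$ be a proper configuration, let $z=z(x,x,\rho)$, and let $\epsilon>0$. Then it is UG-hard to distinguish between two cases:

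- **Yes:** Some vertex set of weight $\frac{1+x}2$ has a cut of weight at least $\frac{1-z}2-\epsilon$.
- **No:** For every $r$, every vertex set of weight $\frac{1+r}2$ spans edges of weight at least $\Pr[X_1\le g(r),X_2\le g(r)]-\epsilon$, where $X_1,X_2$ have correlation $\rho$.

**Lemma 5.** *With $x,\rho,z,\epsilon$ as above, it is UG-hard to distinguish between the following cases for an edge-weighted directed graph $H$ on $n_H$ vertices.*

*Yes: There is a set $S$, with $|S|/n_H$ within $\epsilon$ of $\frac{1+x}2$, whose value is at least $K+2\sigma x-z-O(\epsilon)$ and whose complement has value at least $K-2\sigma x-z-O(\epsilon)$.*

*No: For every $r$, every set of size $\frac{1+r}2n_H$ has value at most $K+2\sigma r-\psi_\rho(r)+O(\epsilon)$.*

*Proof.* Replace each edge of the multigraph by two opposite arcs of half its weight. This cancels the term in $b-c$. Consider a set of weight $\frac{1+r}2$ whose cut has weight $\frac{1-z'}2$. Its value is $K+2\sigma r-z'$, and it spans weight $\frac{1+2r+z'}4$. In the No case we thus have $z'\ge\psi_\rho(r)-4\epsilon$. This proves the lemma with weights in place of sizes.

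To remove the vertex weights, let $U$ be the vertex set and let $Q=\lceil|U|/\epsilon\rceil$. Replace each vertex of weight $p$ by $\lfloor Qp\rfloor+1$ copies, and spread the weight of each arc evenly over the pairs of copies. Loops remain loops. A set that contains a fraction $f_v$ of the copies of each $v$ has the same value as the expected value of a random set that contains each $v$ independently with probability $f_v$. Its relative size is within $\epsilon$ of the expected weight of that random set. The Yes case follows at once. The No case follows from Jensen's inequality, as $\psi_\rho$ is convex and 2-Lipschitz, by (8).

Finally, the total weight of the loops in the construction of [AS19] is exponentially small in the alphabet size, so they may be deleted. $\square$

**Theorem 3.** *If $a+d<b+c$ and $\sigma\ge\tau(\eta)$, then for every $\epsilon>0$ it is UG-hard to approximate MAX $(a,b,c,d)$-BISECTION to within $\alpha(\eta)+\epsilon$.*

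*Proof.* Let $x\in(0,1)$ attain the minimum that defines $\tau=\tau(\eta)$. Apply Lemma 5 with $\rho=\rho_x$, so that $z=2x-1$. Take two disjoint copies of $H$, and multiply their edge weights by $\frac12(1+\frac\tau\sigma)$ and $\frac12(1-\frac\tau\sigma)$, respectively. Both factors are nonnegative.

In the Yes case, take $S$ in the first copy and its complement in the second. This is a bisection, and its value is at least
$$K+2\tau x-z-O(\epsilon).$$

In the No case, a bisection contains $\frac{1+r}2n_H$ vertices of the first copy and $\frac{1-r}2n_H$ vertices of the second, for some $r$. As $\psi_\rho$ is even, its value is at most $K+2\tau r-\psi_\rho(r)+O(\epsilon)$. By (8), this bound is concave in $r$, and $\psi_\rho'(\alpha x)=2\tau$. It is therefore largest at $r=\alpha x$. By (9) and (13), $\psi_\rho(\alpha x)=\alpha z+K(1-\alpha)$. So every bisection has value at most
$$\alpha\,(K+2\tau x-z)+O(\epsilon).$$
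As $K+2\tau x-z>0$ and $\epsilon$ is arbitrary, the theorem follows. $\square$

The same proof, with $x=0$ and two copies of equal weight, shows that for all submodular payoffs it is UG-hard to beat
$$\min_{-1\le\rho\le0}\frac{K-\frac2\pi\arcsin\rho}{K-\rho}$$
by a constant. This is the bound that follows from the MAX CUT hardness of [KKMO07] and [MOO10]. It gives the last entry of Table 1.

We next show that the condition on the skew cannot be weakened.

**Theorem 4.** *If $0<\eta<1$ and $\sigma<\tau(\eta)$, then MAX $(a,b,c,d)$-BISECTION has a randomized approximation algorithm whose ratio is strictly larger than $\alpha(\eta)$.*

*Proof.* The map $(x,y,\rho)\mapsto(x,-y,-\rho)$ turns condition (4) for $(a,b,c,d)$ into condition (4) for $(b,a,d,c)$. These payoffs have the same curvature and skew, and the opposite $\kappa$. We may thus assume that $\kappa=4$, and then that $a\ge d$. Let
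$$\Delta_\lambda=P(\lambda x,\lambda y,R_\lambda)-\alpha P(x,y,z).$$
By (14), $\Delta_\alpha\ge0$. As $\eta<1$, we have $K(1-\alpha)>1-\alpha$. Theorem 1 then shows that $\Delta_\alpha$ vanishes only at the configurations $(x,x,\rho_x)$ and $(-x,-x,\rho_x)$, where $x$ maximizes $\Gamma_\alpha$. These form a compact set of proper configurations. At each of them, by (8),
$$\frac{\partial\Delta_\lambda}{\partial\lambda}\Big|_{\lambda=\alpha}=\pm2\sigma x-x\,\psi_{\rho_x}'(\alpha x)\le2x(\sigma-\tau(\eta))<0.$$
This derivative stays negative on an open neighborhood of the set, for all $\lambda$ near $\alpha$. On that neighborhood, $\Delta_\lambda>\Delta_\alpha\ge0$ for $\lambda$ slightly below $\alpha$. Outside it, $\Delta_\alpha$ has a positive minimum, so $\Delta_\lambda>0$ there as well when $\lambda$ is close enough to $\alpha$.

For such a $\lambda$, compactness shows that $\Delta_\lambda$ has a positive minimum over all configurations. As $P$ is bounded, (4) holds with some $\beta>\alpha$, and Lemma 1 applies. $\square$

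## 8 Unbalanced Partitions

When $S$ is required to be small, no condition on the skew is needed. Let $b=c$, $a\ge d$ and $\kappa>0$, and define
$$\beta=1-\max_{0\le x<1}\frac{\kappa\,\Gamma_1(x)}{b(1-x)+dx}.$$
Since $\Gamma_1(x)\le(1-x)^2/4$ and $\kappa\le2b$, the quotient is at most $\frac{1-x}2$. The maximum is therefore attained at some $x^*\in(0,1)$, and $\frac12\le\beta<1$. Let $q^*=\frac{1-x^*}2$.

**Theorem 5.** *Let $b=c$, $a\ge d$ and $a+d<2b$, and let $\epsilon>0$. For every fixed density $0<q<1$ there is a randomized $(\beta-\epsilon)$-approximation algorithm. For every fixed density $0<q\le q^*$, a ratio of $\beta+\epsilon$ is UG-hard.*

*Proof.* We use $\lambda=1$, which is the rounding of [RT12]. With $\gamma=1-\beta$, condition (4) reads $R_1-z\le\gamma P(x,y,z)$, or equivalently
$$F=R_1-\beta z-\gamma\sigma(x+y)\le\gamma K.$$
It is enough to check this at a maximizer of $F$. If the maximizer is not proper, then $R_1\le z$ by Lemma 3, and we are done. If it is simple, then $R_1-z=4\Gamma_1(|x|)$ and $P\ge b(1-|x|)+d|x|$, so we are done by the definition of $\beta$.

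Otherwise, Lemma 4 applies. Its case (ii) is impossible when $\lambda=1$ and $|x|<1$. In case (i), $F\le\omega(1)-\gamma<0.11-\gamma$. Now $b(1-x)+dx\le b=K+1$. So the definition of $\beta$, and Theorem 1 at $(0,0,-1/\sqrt2)$, give
$$\gamma(K+1)\ge4G(1)\ge\tfrac1{\sqrt2}-\tfrac12>0.2.$$
Thus $F<\gamma K$, and the algorithm follows from Lemma 1.

For the hardness result, apply Lemma 5 with $x=x^*$ and $\rho=\rho_x$. Let $k=\lceil(q^*+\epsilon)n_H\rceil$, and add isolated vertices to $H$ until there are $n=\lceil k/q\rceil$ vertices. Then $\lfloor qn\rfloor=k$. As $q\le q^*<\frac12$, the number of added vertices is at least $2(k-q^*n_H)\ge k-(q^*-\epsilon)n_H$.

In the Yes case, the complement of $S$ in $H$ can thus be completed to size $k$ with isolated vertices. Its value is at least $K-2\sigma x-z-O(\epsilon)$, and $K-2\sigma x-z=b(1-x)+dx$.

In the No case, a set of size $k$ meets $H$ in a set with $r\le-x+O(\epsilon)$. The function $K+2\sigma r-\psi_\rho(r)$ is increasing for $r\le0$. By (9), the value is therefore at most
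$$K-2\sigma x-\psi_\rho(x)+O(\epsilon)=b(1-x)+dx-4\Gamma_1(x)+O(\epsilon).$$
The ratio between the two cases tends to $\beta$ as $\epsilon\to0$. $\square$

For the payoffs $(0,1,1,0)$ and $(1,1,1,0)$, the hardness half of Theorem 5 is in [AS19]. The other half proves the equality with the ratios of [RT12] that was observed there numerically.

## 9 Concluding Remarks

Assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP, we found the approximation threshold of every submodular bisection problem whose skew is at least $\tau(\eta)$. In this region the threshold depends on the curvature alone. When $a+d>0$, it is strictly larger at every smaller skew.

Two parts of the family remain open. The first consists of the submodular payoffs of small skew, for which we have only upper and lower bounds. It includes MAX $\frac n2$-BISECTION, on which see [BHPZ25].

The second consists of the supermodular payoffs, for which we prove no hardness result. The natural hard configurations there have positive correlation, and the convexity used in Sect. 7 is lost. In particular, we do not know whether $\alpha(\frac12)$ is optimal for MAX $\frac n2$-DIRECTED-UNCUT, which has payoffs $(1,0,1,1)$.

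## A The Function $\mathcal LR_\lambda$

We prove (11). The quantity $\mathcal LR_\lambda$ does not change when $x$ and $y$ are exchanged, or when both are negated. We may thus assume that $x>y$ and $x+y\ge0$. We use the notation of (6), with $r_1=\lambda x$ and $r_2=\lambda y$. Then $r_1\ge|r_2|$ and $m\ge0$. As $\mathcal L(r_1r_2)=-\lambda^2$, differentiating (6) gives
$$\mathcal LR_\lambda=-\lambda^2+\frac4\pi\int_\nu^1N(v)\Big[\frac{\ell\dot\ell+m\dot m/v^2}{x-y}-\frac1{1+v^2}\Big]dv.\tag{15}$$

We first remove the factor $1/v^2$. For $|r|\le\lambda$, let $p(r)=(\lambda^2-r^2)g'(r)$, so that $\dot s_1=p(r_1)/\lambda$ and $\dot s_2=-p(r_2)/\lambda$. By (7), with $s=g(r)$,
$$(1-r^2)g'(r)=2\sqrt{\frac2\pi}\int_0^1\frac{e^{-s^2v^2/2}}{1+v^2}\,dv.\tag{16}$$
This is decreasing in $|r|$. The factor $(\lambda^2-r^2)/(1-r^2)$ is nonnegative and nonincreasing in $|r|$. Hence $p(r_1)\le p(r_2)$, and so $m\dot m\le0$. For $v\le1$ we therefore have
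$$\frac{\ell\dot\ell+m\dot m/v^2}{x-y}\le\frac{\ell\dot\ell+m\dot m}{x-y}=\frac{s_1\dot s_1+s_2\dot s_2}{2(x-y)}=\frac{\chi(r_1)-\chi(r_2)}{r_1-r_2},\tag{17}$$
where $\chi(r)=\frac12g(r)p(r)$.

We next bound $\chi'$. Write $\chi=\chi_1-\frac{1-\lambda^2}2gg'$, where $\chi_1=\frac12(1-r^2)gg'$. By (16) and an integration by parts,
$$\chi_1'(r)=e^{s^2/2}\int_0^1\frac{(1-s^2v^2)e^{-s^2v^2/2}}{1+v^2}\,dv=\frac12+e^{s^2/2}\int_0^1\frac{2v^2e^{-s^2v^2/2}}{(1+v^2)^2}\,dv.$$
The last integral is at most $\int_0^12v^2(1+v^2)^{-2}dv=\frac\pi4-\frac12$. Also, $gg''\ge0$, so $(gg')'\ge(g')^2\ge\frac\pi2e^{s^2/2}$. With $\vartheta=\max\{0,\frac{\pi\lambda^2}4-\frac12\}$, we get
$$\chi'(r)\le\tfrac12+\vartheta\,e^{g(r)^2/2}.$$
The right side of (17) is thus at most $\frac12+\vartheta W$, where $W$ is the average of $e^{g(r)^2/2}$ over $r_2\le r\le r_1$.

The average $W$ may be large, but only when $N$ is small. The substitution $s=g(r)$ and Jensen's inequality give
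$$\frac1W=\frac1{s_1-s_2}\int_{s_2}^{s_1}e^{-s^2/2}\,ds\ge\exp\Big(-\frac{m^2}2-\frac{\ell^2}6\Big).$$
For $0<v\le1$ it follows that $N(v)\le e^{-m^2-\ell^2/2}\le W^{-2}$.

Finally, $\frac1{1+v^2}\ge\frac12+\frac{1-v}2$ on $[0,1]$. The bracket in (15) is therefore at most $\vartheta W-\frac{1-v}2$, and
$$\mathcal LR_\lambda+\lambda^2\le\frac4{\pi W^2}\int_0^1\max\Big\{0,\ \vartheta W-\frac{1-v}2\Big\}\,dv\le\frac4{\pi W^2}(\vartheta W)^2=\omega(\lambda).$$
This is (11). $\square$
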